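\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb Z}

\title{Bounds for the Gram matrix of approximate eigenvectors\\ of self-adjoint operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tangent bound of Zhu, Argentati, and Knyazev shows that two vectors with distant
Rayleigh quotients (RQs) and small residuals are nearly orthogonal. We ask what
distinct RQs and residual tolerances imply for $m$ unit vectors, if nothing else is
known about the self-adjoint operator. The data guarantee linear independence if and
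only if a tridiagonal matrix of gaps and tolerances is positive definite. For gaps at
least $\delta$ and residual norms at most $\eps\delta$, we find the best bounds for the
spectrum of the Gram matrix that do not depend on $m$. If $\eps\le1/2$, they place it in
$[(1-2\eps)^2,(1+\pi\eps/\sqrt3)^2]$. For arbitrary gaps and tolerances, two explicit
conditions are together necessary and sufficient for the worst condition number to stay
bounded. For normal matrices, in contrast, the threshold value of $\eps$ for linear
independence is asymptotic to $(\sqrt3/(2\pi\ln m))^{1/2}$.
\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 15A42, 15A60, 42C15, 65F15, 65F35.}

\section{Introduction}\label{sec:intro}

Let $x_1,\dots,x_m$, $m\ge2$, be unit vectors in a real or complex Hilbert space on which
a bounded self-adjoint operator $A$ acts. Their Rayleigh quotients (RQs) and residuals are
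\[
\rho(x_j)=\langle x_j,Ax_j\rangle,\qquad r(x_j)=Ax_j-\rho(x_j)x_j .
\]
We write $Xc=\sum_jc_jx_j$ for a column $c$ of scalars. Then $G=X^*X$ is the Gram matrix
of the vectors, and the singular values of $X$ are the square roots of the eigenvalues
of $G$.

If the residuals vanish and the RQs are distinct, then $G=I$. For two vectors this fact
has a quantitative form: Zhu, Argentati, and Knyazev \cite{zak} bound the difference of
two RQs by the projected residuals and the tangent of the angle between the vectors. In
\cite{zak} the angle is part of the data. Read in the opposite direction, the bound
estimates the angle from two computable numbers per vector. We ask what these numbers say
about $m$ vectors. When do they force linear independence, and how ill-conditioned can $G$
be?

The question arises when eigenvectors are computed one at a time, each to a residual
tolerance, and are not orthogonalized against one another. One would like to know in
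advance which tolerances guarantee a good basis, and whether they must be tightened as $m$
grows. Pairwise angles do not settle this, since many nearly orthogonal vectors can be
dependent.

We give three answers, all for distinct RQs and for the worst case over all self-adjoint
operators. First, independence is guaranteed exactly when a certain tridiagonal matrix is
positive definite. Second, for a common gap and a common tolerance we determine the best
$m$-independent bounds for the spectrum of $G$. The lower one is positive exactly when the
tolerance is less than half of the gap. Third, for general data we show that the worst
condition number of $G$ is controlled, from above and from below, by two explicit
quantities. The constants in this third result are not sharp, but the conditions are
necessary and sufficient.

Section~\ref{sec:review} describes what follows from known bounds, and
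section~\ref{sec:key} contains two lemmas used throughout. The three answers are proved in
sections~\ref{sec:indep}, \ref{sec:uniform}, and~\ref{sec:general}.
Section~\ref{sec:normal} shows that for normal matrices the tolerance does have to shrink
with $m$, and finds the exact rate.

\section{Short review of known bounds for several approximate eigenvectors}\label{sec:review}

Let $S=\spn\{x_1,\dots,x_m\}$, let $P_S$ be the orthogonal projector on $S$, and let
$A_S=(P_SA)|_S$. The \emph{data} are real numbers $\rho_1<\dots<\rho_m$ and tolerances
$\sigma_1,\dots,\sigma_m\ge0$. We put
\[
g_j=\rho_{j+1}-\rho_j,\qquad d_{jk}=|\rho_j-\rho_k|.
\]
A self-adjoint operator $A$ and unit vectors $x_j$ form an \emph{admissible system} if
\begin{equation}\label{eq:adm}
\rho(x_j)=\rho_j,\qquad \|P_Sr(x_j)\|\le\sigma_j,\qquad j=1,\dots,m.
\end{equation}
The use of projected residuals follows \cite{zak}. Since $\|P_Sr\|\le\|r\|$, our bounds
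also apply under the stronger assumption $\|r(x_j)\|\le\sigma_j$. All examples in
sections~\ref{sec:indep}--\ref{sec:general} are real diagonal matrices that satisfy this
stronger assumption, so the sharpness statements hold for it too.

The tangent bound \cite[Theorem 3.7]{zak}, which with full residuals is due to Fleming
\cite{fleming}, gives $d_{jk}\le(\sigma_j+\sigma_k)\tan\angle\{x_j,x_k\}$ for
nonorthogonal $x_j$ and $x_k$, $j\neq k$. Equivalently,
\begin{equation}\label{eq:pair}
|\langle x_j,x_k\rangle|\le\frac{\sigma_j+\sigma_k}{\sqrt{d_{jk}^2+(\sigma_j+\sigma_k)^2}} .
\end{equation}
If $g_j\ge\delta$ and $\sigma_j\le\eps\delta$, then \eqref{eq:pair} and Gershgorin's
theorem yield $\|G-I\|\le4\eps(1+\ln m)$. The logarithm comes from summing
\eqref{eq:pair} over $k$. The extensions of the tangent bound in \cite{msz,zk} compare the
Ritz values of two subspaces with orthonormal bases, and do not concern $G$.

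Kahan's theorem, in the sharp form of Cao, Xie, and Li \cite{cxl}, does allow a
nonorthogonal basis. For a Hermitian matrix $A$ it matches the $\rho_j$ with $m$
eigenvalues of $A$ to within $\|AX-X\diag(\rho_j)\|/\sqrt{\lambda_{\min}(G)}$. Here
$\lambda_{\min}(G)$ is an input. Similarly, the mean-dispersion principles of Jaming and
Powell \cite{jp} assume that a system of functions is orthonormal or a Riesz basis, and
deduce restrictions on its means and variances.

Two partial answers to our question are within reach of standard tools. By the
Krylov--Weinstein theorem, see \cite{parlett}, each interval
$[\rho_j-\sigma_j,\rho_j+\sigma_j]$ contains an eigenvalue of $A_S$. If these intervals
are disjoint, then $\dim S=m$. This condition is not necessary, and the argument gives no
bound for $G$. Next, in the theory of Riesz bases of root vectors, a perturbation is often
controlled through the norms of its individual columns and sums of inverse squared gaps;
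see Adduci and Mityagin \cite{am}. That device gives a nonsharp bound for $G$ when the
residuals are small enough, which we record as Theorem~\ref{thm:general}(i). We have found
no earlier exact conditions or sharp $m$-independent bounds.

\section{Key lemmas for the compression $A_S$}\label{sec:key}

\textbf{\emph{Until section~\ref{sec:normal}, $A$ is self-adjoint and the vectors $x_j$
have unit norm.}}

The first lemma is Temple's argument \cite{temple} applied to $A_S$, together with the
two-dimensional identity \cite[Lemma 3.4]{zak}.

\begin{lemma}\label{lem:temple}
For a unit vector $x\in S$ and real $a<b$,
\begin{equation}\label{eq:temple}
\langle x,(A_S-a)(b-A_S)x\rangle=(\rho(x)-a)(b-\rho(x))-\|P_Sr(x)\|^2 .
\end{equation}
If this number is positive, $A_S$ has an eigenvalue in $(a,b)$. If it is nonnegative and
$\rho(x)>a$, then $A_S$ has an eigenvalue in $(a,b]$.

If $a$ and $b$ are eigenvalues of $A$ and $a\le\rho\le b$, then some unit combination $y$
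of two corresponding eigenvectors has $\rho(y)=\rho$ and $\|r(y)\|^2=(\rho-a)(b-\rho)$.
\end{lemma}

\begin{proof}
The sum $A_Sx=\rho(x)x+P_Sr(x)$ is orthogonal, which gives \eqref{eq:temple}. The
polynomial $(t-a)(b-t)$ is positive only on $(a,b)$. If $(a,b]$ contains no eigenvalue,
the polynomial is negative at all eigenvalues other than $a$. Then \eqref{eq:temple} is
nonnegative only if $A_Sx=ax$, so that $\rho(x)=a$. For the last claim, give the unit
eigenvectors the coefficients $\sqrt{(b-\rho)/(b-a)}$ and $\sqrt{(\rho-a)/(b-a)}$.
\end{proof}

Temple's argument uses one polynomial. To bound $G$ we use one polynomial per vector.

\begin{lemma}\label{lem:poly}
Let $q_1,\dots,q_m$ be real polynomials, and let $Q_j=\langle x_j,q_j(A_S)x_j\rangle$.
\begin{itemize}
\item[\rm(a)] Suppose that at each eigenvalue $t$ of $A_S$ all $q_j(t)$ are positive and
$\sum_j1/q_j(t)\le1$. Then $\lambda_{\max}(G)\le\max_jQ_j$.
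\item[\rm(b)] Suppose that at each eigenvalue $t$ of $A_S$ either all $q_j(t)\le0$, or one
of them is positive, the others are negative, and $\sum_j1/q_j(t)\ge1$. Then
$\lambda_{\min}(G)\ge\min_jQ_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $c$ and an orthonormal eigenbasis of $A_S$. For a basis vector with eigenvalue $t$, let
$v_j$ be the coordinate of $c_jx_j$, so that $v=\sum_jv_j$ is the coordinate of $Xc$. In
case (a), the Cauchy--Schwarz inequality gives $|v|^2\le\sum_jq_j(t)|v_j|^2$. In case (b)
the opposite inequality holds. It is trivial if all $q_j(t)\le0$. If $q_k(t)>0$, it follows
from $v_k=v-\sum_{j\ne k}v_j$, since
\[
|v_k|^2\le\Big(1+\sum_{j\ne k}\frac1{|q_j(t)|}\Big)\Big(|v|^2+\sum_{j\ne k}|q_j(t)||v_j|^2\Big)
\le\frac1{q_k(t)}\Big(|v|^2-\sum_{j\ne k}q_j(t)|v_j|^2\Big).
\]
Summation over the basis compares $\|Xc\|^2$ with $\sum_jQ_j|c_j|^2$, as required.
\end{proof}

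\section{An exact criterion for linear independence}\label{sec:indep}

Consider the symmetric tridiagonal matrix of order $m-1$,
\[
J=\begin{pmatrix}
g_1&\sigma_2\\ \sigma_2&g_2&\ddots\\ &\ddots&\ddots&\sigma_{m-1}\\ &&\sigma_{m-1}&g_{m-1}
\end{pmatrix}.
\]

\begin{theorem}\label{thm:indep}
The vectors of every admissible system are linearly independent if and only if $J$ is
positive definite.
\end{theorem}

\begin{proof}
Put $t_1=\rho_1$ and, as long as $t_{k-1}<\rho_k$,
\begin{equation}\label{eq:t}
t_k=\rho_k+\frac{\sigma_k^2}{\rho_k-t_{k-1}},\qquad k=2,\dots,m-1 .
\end{equation}
The numbers $p_k=\rho_{k+1}-t_k$ satisfy $p_1=g_1$ and $p_k=g_k-\sigma_k^2/p_{k-1}$. They
are thus the pivots of Gaussian elimination for $J$.

Let $J$ be positive definite. All pivots are positive, so
\begin{equation}\label{eq:chain}
t_1=\rho_1<\rho_2\le t_2<\rho_3\le\dots\le t_{m-1}<\rho_m .
\end{equation}
By \eqref{eq:t} and Lemma~\ref{lem:temple} for $x_k$, the operator $A_S$ has an eigenvalue
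in $(t_{k-1},t_k]$ for $k=2,\dots,m-1$. Also $\lambda_{\min}(A_S)\le\rho_1=t_1$ and
$\lambda_{\max}(A_S)\ge\rho_m>t_{m-1}$. Hence $A_S$ has $m$ distinct eigenvalues, and
$\dim S=m$.

Otherwise, let $k$ be the first index with $p_k\le0$. Then $2\le k\le m-1$ and
$\rho_{k+1}\le t_k$. Take
\[
A=\diag(t_1,\dots,t_{k-1},\rho_{k+1},\dots,\rho_m)
\]
on $\mathbb R^{m-1}$, with coordinate vectors $e_j$. Put $x_1=e_1$, and $x_j=e_{j-1}$ for
$j>k$. For $2\le j\le k$, Lemma~\ref{lem:temple} provides $x_j\in\spn\{e_{j-1},e_j\}$ with
$\rho(x_j)=\rho_j$. It has $\|r(x_j)\|=\sigma_j$ if $j<k$, and
$\|r(x_k)\|^2=(\rho_k-t_{k-1})(\rho_{k+1}-\rho_k)\le\sigma_k^2$. This is an admissible
system of $m$ vectors in dimension $m-1$.
\end{proof}

The extreme tolerances $\sigma_1$ and $\sigma_m$ play no role. For $m=3$ the criterion is
$\sigma_2^2<(\rho_3-\rho_2)(\rho_2-\rho_1)$, which is Temple's inequality reversed, with
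the neighboring RQs in place of eigenvalues. For $g_j=\delta$ and $\sigma_j=\eps\delta$ it
is
\begin{equation}\label{eq:cos}
2\eps\cos(\pi/m)<1 .
\end{equation}

\section{Sharp bounds for a common gap and a common tolerance}\label{sec:uniform}

For $\eps>0$ define
\[
L(\eps)=\sup_{0<s\le1/2}\frac{\pi\cot\pi s}{s}\,(s^2-\eps^2),\qquad
U(\eps)=\inf_{s>0}\frac{\pi\coth\pi s}{s}\,(s^2+\eps^2).
\]
Note that $L(\eps)>0$ for $\eps<1/2$, and $L(\eps)=0$ for $\eps\ge1/2$.

\begin{theorem}\label{thm:uniform}
Let $g_j\ge\delta>0$ and $\sigma_j\le\eps\delta$ for all $j$. Every admissible system
satisfies
\[
L(\eps)\le\lambda_{\min}(G)\le\lambda_{\max}(G)\le U(\eps).
\]
For each $\eps>0$, neither bound can be replaced by a better one that is independent of
$m$.
\end{theorem}

\begin{proof}
We scale $A$ so that $\delta=1$. The partial fraction expansion of the cotangent gives
\begin{align}
\sum_{n\in\Z}\frac1{s^2-(u-n)^2}&=\frac\pi s\,\frac{\sin2\pi s}{\cos2\pi u-\cos2\pi s}
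\ge\frac{\pi\cot\pi s}{s},&&|u|<s\le\tfrac12,\label{eq:cot}\\
\sum_{n\in\Z}\frac1{s^2+(u-n)^2}&=\frac\pi s\,\frac{\sinh2\pi s}{\cosh2\pi s-\cos2\pi u}
\le\frac{\pi\coth\pi s}{s},&&u\in\mathbb R,\ s>0,\label{eq:coth}
\end{align}
with equality at $u=0$. We also have
$\langle x_j,(A_S-\rho_j)^2x_j\rangle=\|P_Sr(x_j)\|^2\le\eps^2$.

\emph{Lower bound.} The value $s=1/2$ gives the trivial bound $0$. For $s<1/2$ take
$q_j(t)=s^{-1}\pi\cot(\pi s)\,(s^2-(t-\rho_j)^2)$. If $q_k(t)>0$, then $u=t-\rho_k$
satisfies $|u|<s$, and
\[
|t-\rho_j|\ge|u-(j-k)|>s,\qquad j\ne k .
\]
So the other $q_j(t)$ are negative. All terms with $n\ne0$ in \eqref{eq:cot} are negative
too, and termwise comparison gives $\sum_j1/q_j(t)\ge1$. Lemma~\ref{lem:poly}(b) applies.

\emph{Upper bound.} Take $q_j(t)=s^{-1}\pi\coth(\pi s)\,(s^2+(t-\rho_j)^2)$. Let $\rho_k$
be nearest to $t$, and let $u=t-\rho_k$. If $|u|\le1/2$, then again
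$|t-\rho_j|\ge|u-(j-k)|$. If $|u|>1/2$, the distances from $t$ to the successive $\rho_j$
on either side are at least $1/2,3/2,\dots$, and we compare with \eqref{eq:coth} at
$u=1/2$. In both cases $\sum_j1/q_j(t)\le1$, and Lemma~\ref{lem:poly}(a) applies.

\emph{Sharpness.} For $z\le1/4$, $z\ne0$, put
\[
f_n=\frac1{z-n^2},\qquad F=\sum_{n\in\Z}f_n,\qquad N=\sum_{n\in\Z}f_n^2,\qquad
v(z)=\frac1N\sum_{n\in\Z}n^2f_n^2 .
\]
Then $F=\pi s^{-1}\cot\pi s$ for $z=s^2$, and $F=-\pi s^{-1}\coth\pi s$ for $z=-s^2$.
Summing $(z-n^2)f_n^2=f_n$ gives
\begin{equation}\label{eq:F}
F=(z-v(z))N .
\end{equation}
The function $v$ is continuous and tends to $0$ as $z\to0$. By \eqref{eq:F},
$v(1/4)=1/4$. As $z\to-\infty$, we have $\max_nf_n^2/N=f_0^2/N\to0$, and so
$v(z)\to\infty$. Therefore the equation $v(z)=\eps^2$ has a negative root, and for
$\eps\le1/2$ it also has a root in $(0,1/4]$.

Fix such a root and an integer $M>\eps$. On a space with orthonormal basis
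$e_{1-M},\dots,e_{m+M}$, put
\[
Ae_n=ne_n,\qquad x_j=N_M^{-1/2}\sum_{|n|\le M}f_ne_{j+n},\qquad N_M=\sum_{|n|\le M}f_n^2 .
\]
By symmetry, $\rho(x_j)=j$. Truncation removes only positive terms from the vanishing sum
$\sum_n(n^2-\eps^2)f_n^2$, so $\|r(x_j)\|\le\eps$. All but at most $4M$ coordinates of
$x_1+\dots+x_m$ equal $N_M^{-1/2}\sum_{|n|\le M}f_n$, and the others are bounded
independently of $m$. Hence
\[
\lim_{M\to\infty}\lim_{m\to\infty}\frac{\|x_1+\dots+x_m\|^2}{m}=\frac{F^2}{N}=F\,(z-\eps^2).
\]
The right-hand side is at most $L(\eps)$ if $z>0$, and at least $U(\eps)$ if $z<0$. For
$\eps>1/2$, the examples with $\eps=1/2$ show that $L(\eps)=0$ is sharp.
\end{proof}

\begin{corollary}\label{cor:linear}
If $\eps\le1/2$ in Theorem~\ref{thm:uniform}, the singular values of $X$ lie in
$[\,1-2\eps,\ 1+\pi\eps/\sqrt3\,]$. For $\eps<1/2$, the orthonormal system $XG^{-1/2}$
satisfies $\|X-XG^{-1/2}\|\le2\eps$ in the spectral norm.
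\end{corollary}

\begin{proof}
At $u=0$, formulas \eqref{eq:cot} and \eqref{eq:coth} give
\[
\pi s\cot\pi s\ge1-2s^2\sum_{n\ge1}\frac1{n^2-1/4}=1-4s^2,\qquad
\pi s\coth\pi s\le1+\frac{\pi^2s^2}3 .
\]
Take $s^2=\eps/2$ in $L$ and $s^2=\sqrt3\,\eps/\pi$ in $U$. The last claim follows from the
polar decomposition of $X$, since $\pi/\sqrt3<2$.
\end{proof}

For example, residual norms of at most one tenth of the smallest gap guarantee that the
condition number of $X$ is below $1.48$, however many vectors there are.

\section{Bounds for arbitrary gaps and tolerances}\label{sec:general}

When the gaps vary, it is natural to let the tolerances vary with them. Let $\gamma$ be the
infimum of $\lambda_{\min}(G)$ over all systems admissible for the given data. With
$D=\diag(g_1,\dots,g_{m-1})$, define
\[
\tau=\|D^{-1/2}JD^{-1/2}-I\|,\qquad
\eta=\max_k\Big(\sum_{j\ne k}\frac{\sigma_j^2}{d_{jk}^2}\Big)^{1/2}.
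\]
The matrix defining $\tau$ is tridiagonal with zero diagonal, so its spectrum is symmetric
about $0$. Thus the criterion of Theorem~\ref{thm:indep} is $\tau<1$. Both $\tau$ and
$\eta$ are continuous and homogeneous of degree one in the tolerances. The first involves
only neighboring RQs. The second measures how much all the vectors together can lean
toward a single eigenvector.

\begin{theorem}\label{thm:general}
For any data the following statements hold.
\begin{itemize}
\item[\rm(i)] For every admissible system, the singular values of $X$ lie in
$[1-3\eta,\,1+2\eta]$.
\item[\rm(ii)] $\gamma\le\max\{1-\tau^2,0\}$ and $\gamma\le(1+\eta+\eta^2/2)^{-1}$.
\item[\rm(iii)] If $\tau\le\tau_0<1$ and $\eta\le\eta_0$, then $\gamma\ge c(\tau_0,\eta_0)>0$,
where the constant depends only on $\tau_0$ and $\eta_0$.
\end{itemize}
Consequently, for any family of data, with $m$ allowed to vary, the Gram matrices of all
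admissible systems have uniformly bounded condition numbers if and only if $\sup\tau<1$ and
$\sup\eta<\infty$.
\end{theorem}

The last statement follows from (i)--(iii) because $\lambda_{\max}(G)\ge1$. The main work is
in (iii), where neither $\tau$ nor $\eta$ has to be small.

\subsection{Small residuals and necessary conditions}

\begin{proof}[Proof of {\rm(i)}]
Write $X$ as a matrix in an orthonormal eigenbasis of $A_S$, with eigenvalues $\lambda_i$.
By \eqref{eq:adm}, $(\lambda_i-\rho_j)X_{ij}=\sigma_jZ_{ij}$ for a matrix $Z$ whose columns
have norm at most $1$. Let $\rho_{k(i)}$ be nearest to $\lambda_i$, so that
$|\lambda_i-\rho_j|\ge d_{jk(i)}/2$. Split $X=X_0+E$, where $X_0$ keeps only the entries
$(i,k(i))$. The Cauchy--Schwarz inequality gives
$|(Ec)_i|^2\le4\eta^2\sum_j|Z_{ij}c_j|^2$, so $\|E\|\le2\eta$. The columns of $X_0$ are
orthogonal, with squared norms in $[1-4\eta^2,1]$. This proves the upper bound. The lower
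bound matters only for $\eta\le1/3$, and then $\sqrt{1-4\eta^2}\ge1-\eta$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
In the first bound, the case $\tau=0$ is trivial and the case $\tau\ge1$ is
Theorem~\ref{thm:indep}. Let $0<\tau<1$. The proof of that theorem gives a matrix $A'$ and
dependent vectors $x_j'$ with RQs $\rho_j$ and residual norms at most $\sigma_j/\tau$. Let
$G'$ be their Gram matrix. The system
\[
A=A'\oplus\diag(\rho_1,\dots,\rho_m),\qquad x_j=\tau x_j'\oplus\sqrt{1-\tau^2}\,e_j
\]
is admissible, and $G=\tau^2G'+(1-\tau^2)I$ has the eigenvalue $1-\tau^2$.

In the second bound we may assume $\eta>0$. Let $k$ attain the maximum defining $\eta$. Put
$x_k=e_k$ and $Ae_k=\rho_ke_k$. For $j\ne k$ put $w_j=\sigma_j/d_{jk}$ and
\[
Ae_j=\big(\rho_k+(1+w_j^2)(\rho_j-\rho_k)\big)e_j,\qquad
x_j=\frac{e_j+w_je_k}{\sqrt{1+w_j^2}} .
\]
Then $\rho(x_j)=\rho_j$ and $\|r(x_j)\|=\sigma_j$ for $j\neq k$. For
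$c_j=w_j\sqrt{1+w_j^2}$ and $c_k=-\eta-\eta^2$, we get $\|Xc\|^2=2\eta^2$ and
$\|c\|^2\ge\eta^2+\eta^2(1+\eta)^2$.
\end{proof}

\begin{remark}
It is not enough that each residual be small relative to its own gap. For $\rho_j=2^j$ and
$\sigma_j=\eps2^{j-1}$, each tolerance is at most $\eps$ times the distance to the nearest
other RQ. Yet $\eta^2\ge(m-1)\eps^2/4$, so $\gamma\to0$ as $m\to\infty$ for every $\eps>0$.
\end{remark}

\subsection{A technical lemma}

We will deduce (iii) from an entrywise bound for a Neumann series. The splitting of paths
in Step 2 below is adapted from Frazier, Nazarov, and Verbitsky \cite{fnv}. Their theorem
assumes a symmetric kernel with $L^2$ norm less than one. Our matrix is not symmetric, and
only its row sums are known to be less than one. Step 1 supplies a substitute for the $L^2$
bound.

\begin{lemma}\label{lem:neumann}
Let all $\sigma_j>0$ and $\eta\le\eta_0$. Let $K$ be a nonnegative $m\times m$ matrix with
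zero diagonal such that, for all $k$,
\[
\sum_jK_{kj}\le\nu<1,\qquad K_{kj}\le M\frac{\sigma_k\sigma_j}{d_{kj}^2}\quad(j\ne k).
\]
Then $h=(I-K)^{-1}\sigma$, where $\sigma=(\sigma_1,\dots,\sigma_m)^T$, satisfies
$h_k\le C\sigma_k$ for all $k$. The constant $C$ depends only on $\eta_0$, $\nu$, and $M$.
\end{lemma}

\begin{proof}
All constants below depend only on $\eta_0,\nu,M$. We have $\sigma_j\le\eta_0d_{jk}$ for
$j\ne k$. In particular, $\sigma_j/\eta_0$ is at most each gap adjacent to $\rho_j$.
Comparison with lower Riemann sums on both sides of $\rho_k$ gives
\begin{equation}\label{eq:riemann}
\sum_{j\ne k}\sigma_j\phi(d_{jk})\le2\eta_0\int_0^\infty\phi(t)\,dt
\end{equation}
for every nonincreasing $\phi\ge0$. The choice $\phi(t)=\max\{t,\sigma_k/\eta_0\}^{-4/3}$
yields
\begin{equation}\label{eq:moment}
\sum_jK_{kj}(d_{kj}/\sigma_k)^{2/3}\le M_1:=8M\eta_0^{4/3}.
\end{equation}

\emph{Step 1.} For a set $B$ of indices, let $K_B$ be $K$ with the entries outside
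$B\times B$ replaced by zeros. We show that there are $\nu_1<1$ and $C_1$ such that
\begin{equation}\label{eq:step1}
\sum_{k\in B}\sigma_k(K_B^n\sigma)_k\le C_1\nu_1^n\sum_{i\in B}\sigma_i^2
\qquad\text{for all $B$ and all }n\ge0 .
\end{equation}
Choose $\zeta>0$ so small that $\nu_1=(\nu^{1/2}+\zeta^{1/3}M_1^{1/2})^2<1$. For $k\in B$
put
\[
\psi_k=\max_{i\in B}\frac{\sigma_i^3}{(\sigma_i+\zeta d_{ik})^2}\ \ge\ \sigma_k .
\]
Let $j,k\in B$, and let $i$ attain the maximum for $\psi_j$. Then $\psi_j\le\sigma_i$, and
the triangle inequality gives
\[
\psi_k^{-1/2}\le(\sigma_i+\zeta d_{ij}+\zeta d_{kj})\sigma_i^{-3/2}
\le\psi_j^{-1/2}+\zeta d_{kj}\psi_j^{-3/2}.
\]
For $y=(\psi_j/\psi_k)^{1/2}$ this means
$y^2(y-1)\le\zeta d_{kj}/\psi_k\le\zeta d_{kj}/\sigma_k$. Hence
$y\le1+(\zeta d_{kj}/\sigma_k)^{1/3}$. By Minkowski's inequality and \eqref{eq:moment},
\[
\sum_{j\in B}K_{kj}\psi_j\le\psi_k\sum_jK_{kj}\big(1+(\zeta d_{kj}/\sigma_k)^{1/3}\big)^2
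\le\nu_1\psi_k .
\]
Thus $(K_B^n\sigma)_k\le\nu_1^n\psi_k$ for $k\in B$. We replace the maximum in $\psi_k$ by a
sum and apply \eqref{eq:riemann} for each $i$, obtaining
\[
\sum_{k\in B}\sigma_k\psi_k\le\sum_{i\in B}\sum_k
\frac{\sigma_k\sigma_i^3}{(\sigma_i+\zeta d_{ik})^2}
\le(1+2\eta_0/\zeta)\sum_{i\in B}\sigma_i^2 .
\]
This proves \eqref{eq:step1}.

\emph{Step 2.} Fix $k$, and put $R_j=\sigma_k+d_{kj}$ and $B(R)=\{j:R_j\le R\}$. Then
\begin{equation}\label{eq:R}
|R_i-R_j|\le d_{ij},\qquad \sum_j\frac{\sigma_j^2}{R_j^2}\le1+\eta_0^2,\qquad
R_j\le(1+\eta_0)d_{kj}\quad(j\ne k).
\end{equation}
Choose $b>1$ with $b^2\nu_1<1$, and put $M_2=M(1-1/b)^{-2}$.

Since $h=\sum_{N\ge0}K^N\sigma$, the entry $h_j$ is the sum of the products
$K_{j_0j_1}\cdots K_{j_{N-1}j_N}\sigma_{j_N}$ over all finite paths that start at $j_0=j$.
For such a path, let $n\le N$ be the largest integer such that $R_{j_p}\le b^pR_j$ for all
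$p\le n$. The initial part $j_0,\dots,j_n$ lies in $B(b^nR_j)$. If $n<N$, the next index
$i=j_{n+1}$ satisfies $R_i>b^{n+1}R_j\ge bR_{j_n}$. So $R_i>R_j$ and
$d_{j_ni}\ge(1-1/b)R_i$, whence
\[
K_{j_ni}\le M_2\,\sigma_{j_n}\sigma_i/R_i^2 .
\]
The sum over all continuations from $i$ is $h_i$. Grouping the paths by $n$, we get
\[
h_j\le\Big(1+M_2\sum_{i:\,R_i>R_j}\frac{\sigma_ih_i}{R_i^2}\Big)u_j,\qquad
u_j=\sum_{n\ge0}\big(K_{B(b^nR_j)}^n\sigma\big)_j .
\]
Put $w_j=\sigma_jh_j/R_j^2$ and $v_j=\sigma_ju_j/R_j^2$. Then
$w_j\le(1+M_2\sum_{R_i>R_j}w_i)v_j$. Adding the $w_j$ one at a time, in order of
nonincreasing $R_j$, we obtain
\begin{equation}\label{eq:gronwall}
1+M_2\sum_jw_j\le\prod_j(1+M_2v_j)\le\exp\Big(M_2\sum_jv_j\Big).
\end{equation}
Since $R_j^{-2}=\int_{R_j}^\infty2R^{-3}dR$, bounds \eqref{eq:step1} and \eqref{eq:R} give
\begin{align*}
\sum_jv_j&\le\sum_{n\ge0}\int_0^\infty\sum_{j\in B(R)}
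\sigma_j\big(K^n_{B(b^nR)}\sigma\big)_j\,\frac{2\,dR}{R^3}
\le C_1\sum_{n\ge0}\nu_1^n\int_0^\infty\sum_{i\in B(b^nR)}\sigma_i^2\,\frac{2\,dR}{R^3}\\
&=C_1\sum_{n\ge0}(b^2\nu_1)^n\sum_i\frac{\sigma_i^2}{R_i^2}
\le\frac{C_1(1+\eta_0^2)}{1-b^2\nu_1}.
\end{align*}
By \eqref{eq:gronwall}, $\sum_jw_j$ is bounded by a constant. Finally, by \eqref{eq:R},
\[
h_k=\sigma_k+\sum_jK_{kj}h_j\le\sigma_k\Big(1+M(1+\eta_0)^2\sum_jw_j\Big).\qedhere
\]
\end{proof}

\subsection{Sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm:general}{\rm(iii)}]
We construct separated Temple intervals, attach a quadratic polynomial to each, and choose
the scaling of these polynomials by Lemma~\ref{lem:neumann}.

Replace $\tau_0$ by $(1+\tau_0)/2$ and $\eta_0$ by $\eta_0+1$, and increase the tolerances
slightly, which does not increase $\gamma$. We may then assume that all $\sigma_j>0$,
$\tau<\tau_0<1$, $\eta\le\eta_0$, and $\eta_0\ge1$. Put $\theta=\sqrt{\tau_0}$ and
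$\kappa=(1-\theta)/(4\eta_0)$.

The tolerances $\sigma_j/\tau_0$ satisfy the criterion of Theorem~\ref{thm:indep}. Let
$t_1,\dots,t_{m-1}$ be the corresponding points \eqref{eq:chain}, and let $t_0=-\infty$,
$t_m=+\infty$. Define
\[
\alpha_j=\min\Big\{\theta(\rho_j-t_{j-1})+\kappa\sigma_j,\frac{\sigma_j}{\kappa\tau_0}\Big\},\qquad
\beta_j=\min\Big\{\theta(t_j-\rho_j)+\kappa\sigma_j,\frac{\sigma_j}{\kappa\tau_0}\Big\}.
\]
Then
\begin{equation}\label{eq:ab}
\kappa\sigma_j\le\alpha_j,\beta_j\le\frac{\sigma_j}{\kappa\tau_0},\qquad
\alpha_j\beta_j\ge\frac{\sigma_j^2}{\tau_0}.
\end{equation}
The last inequality is clear if either minimum equals its second argument, as happens for
$j=1$ and $j=m$. Otherwise it follows from
$(\rho_j-t_{j-1})(t_j-\rho_j)=\sigma_j^2/\tau_0^2$.

Let $I_j=(a_j,b_j)=(\rho_j-\alpha_j,\rho_j+\beta_j)$ and $\ell_j=b_j-a_j$. The larger
intervals $I_j^*=(a_j-\kappa\sigma_j,b_j+\kappa\sigma_j)$ are pairwise disjoint, because
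\[
\beta_j+\alpha_{j+1}+\kappa(\sigma_j+\sigma_{j+1})
\le\theta g_j+2\kappa(\sigma_j+\sigma_{j+1})\le(\theta+4\kappa\eta_0)g_j=g_j .
\]

Take any admissible system, and put $f_j(t)=(t-a_j)(b_j-t)/\ell_j$. By \eqref{eq:temple} and
\eqref{eq:ab},
\begin{equation}\label{eq:fj}
\langle x_j,f_j(A_S)x_j\rangle\ge(1-\tau_0)\frac{\alpha_j\beta_j}{\alpha_j+\beta_j}
\ge\frac{(1-\tau_0)\kappa}2\,\sigma_j .
\end{equation}
So each $I_k$ contains an eigenvalue $\lambda_k$ of $A_S$. Since $\dim S\le m$, there are no
other eigenvalues. Put $\omega_k=f_k(\lambda_k)$, so that $0<\omega_k\le\ell_k$. Put
$K_{kk}=0$ and
\[
K_{kj}=-\frac{\omega_k}{f_j(\lambda_k)}=\omega_k\int_{I_j}\frac{dt}{(t-\lambda_k)^2},
\qquad j\ne k .
\]
We check the assumptions of Lemma~\ref{lem:neumann}. We have
$1/\omega_k=1/(\lambda_k-a_k)+1/(b_k-\lambda_k)$. The intervals $I_j$, $j\ne k$, are disjoint
and lie outside $I_k^*$. Therefore
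\[
\sum_jK_{kj}\le\omega_k\Big(\frac1{\lambda_k-a_k+\kappa\sigma_k}
+\frac1{b_k-\lambda_k+\kappa\sigma_k}\Big)
\le\frac{\ell_k}{\ell_k+\kappa\sigma_k}\le\frac1{1+\kappa^2\tau_0/2}.
\]
The distance $\Delta$ between $I_k$ and $I_j$ is at least $\kappa(\sigma_k+\sigma_j)$, so
\eqref{eq:ab} gives $d_{kj}\le(1+\kappa^{-2}\tau_0^{-1})\Delta$. Hence
$K_{kj}\le\ell_k\ell_j/\Delta^2\le M\sigma_k\sigma_j/d_{kj}^2$, with $M$ depending only on
$\tau_0$ and $\eta_0$.

Let $h=(I-K)^{-1}\omega$. Since $(I-K)^{-1}$ is nonnegative and
$\omega_j\le2\sigma_j/(\kappa\tau_0)$, Lemma~\ref{lem:neumann} gives $0<h_j\le C'\sigma_j$
with $C'=C'(\tau_0,\eta_0)$. Put $q_j=f_j/h_j$. At $\lambda_k$ the polynomial $q_k$ is
positive, the others are negative, and
\[
\sum_j\frac1{q_j(\lambda_k)}=\frac{h_k-(Kh)_k}{\omega_k}=1 .
\]
Lemma~\ref{lem:poly}(b) and \eqref{eq:fj} now give
$\lambda_{\min}(G)\ge(1-\tau_0)\kappa/(2C')$.
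\end{proof}

\begin{remark}
We have not optimized $c(\tau_0,\eta_0)$, but an exponential loss such as that in
\eqref{eq:gronwall} is unavoidable. Let $A=\diag(q,q^2,\dots,q^m)$, $x_1=e_1$, and
$x_j=(2e_{j-1}+e_j)/\sqrt5$ for $j\ge2$. Take the RQs and residual norms of these vectors as
the data. As $q\to\infty$ with $m$ fixed, $\rho_j\sim q^j/5$ and $\sigma_j\sim2q^j/5$ for
$j\ge2$. So $\tau\to0$ and $\eta^2\to4(m-1)$. The solution of $Xc=e_m$ has $|c_1|=2^{m-1}$.
Thus $c(\tau_0,\eta_0)\le4^{1-m}$ whenever $\tau_0>0$ and $\eta_0^2>4(m-1)$.
\end{remark}

\begin{remark}
The proofs of our bounds use $A$ only through $A_S$. They therefore remain valid for vectors
in the domain of an unbounded self-adjoint operator. An infinite sequence of such vectors is
a Riesz sequence if its finite subfamilies satisfy $\tau\le\tau_0<1$ and $\eta\le\eta_0$. It
is also a Riesz sequence, with bounds $L(\eps)$ and $U(\eps)$, if they satisfy the assumptions
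of Theorem~\ref{thm:uniform} with $\eps<1/2$.
\end{remark}

\section{What changes for normal matrices}\label{sec:normal}

Eigenvectors of a normal matrix for distinct eigenvalues are also orthogonal, and
\eqref{eq:pair} with full residuals remains true \cite{fleming}. One might therefore expect
an analog of Theorem~\ref{thm:uniform}. There is none for the lower bound.

For $m\ge3$, let $\eps_m$ be the infimum of $\max_j\|r(x_j)\|$ over all complex normal
matrices and all linearly dependent unit vectors $x_1,\dots,x_m$ whose RQs have mutual
distances at least $1$. For Hermitian matrices the corresponding number is
$1/(2\cos(\pi/m))$, by Theorem~\ref{thm:indep} and \eqref{eq:cos}, and it tends to $1/2$.

\begin{theorem}\label{thm:normal}
$\displaystyle\lim_{m\to\infty}\eps_m^2\ln m=\frac{\sqrt3}{2\pi}$.
\end{theorem}

\begin{proof}
Put $a=2\pi/\sqrt3$. By Thue's circle packing theorem, see \cite{ft}, a disk of radius $R$
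contains at most $(a+o(1))R^2$ points with mutual distances at least $1$, as $R\to\infty$.
In any such set of points, the squared distance from a point to its $n$th nearest neighbor
is thus at least $n/(a+o(1))$. Hence, for any $m$ such points $\rho_j$,
\[
\max_k\sum_{j\ne k}|\rho_j-\rho_k|^{-2}\le T_m,\qquad T_m=(a+o(1))\ln m,
\]
where $T_m$ depends only on $m$.

Let $0<s<1/2$ be such that $\Phi=s^{-2}-T_m/(1-2s)>0$. Put
$q_j(t)=\Phi\,(s^2-|t-\rho_j|^2)$ for complex $t$. If $q_k(t)>0$, then
$|t-\rho_j|^2-s^2\ge(1-2s)|\rho_j-\rho_k|^2$ for $j\ne k$. So the other $q_j(t)$ are negative
and $\sum_j1/q_j(t)\ge1$. The proof of Lemma~\ref{lem:poly}(b), carried out in an orthonormal
eigenbasis of the normal matrix $A$, gives
$\lambda_{\min}(G)\ge\Phi\,(s^2-\max_j\|r(x_j)\|^2)$. Thus $\eps_m\ge s$. For any $a'>a$ and
large $m$ we can take $s^2=1/(a'\ln m)$. Therefore $\liminf\eps_m^2\ln m\ge1/a$.

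For the opposite bound, take the hexagonal lattice with minimal distance $1$, and let
$\mu_1,\dots,\mu_m$ be $m$ of its points nearest to the origin. The sum of $|\mu|^{-2}$ over
lattice points with $0<|\mu|\le R$ is $(2a+o(1))\ln R$. For all but $o(m)$ indices $k$, every
lattice point within distance $\sqrt m/\ln m$ of $\mu_k$ is among the $\mu_j$. Hence
\[
T_m':=\frac1m\sum_k\sum_{j\ne k}|\mu_k-\mu_j|^{-2}\ge(a-o(1))\ln m .
\]
For $0\le s<1$, let $K$ be the symmetric matrix with zero diagonal and off-diagonal entries
$K_{kj}=s^2/(|\mu_k-\mu_j|^2-s^2)$. Its largest eigenvalue is continuous in $s$, vanishes at
$s=0$, and is at least $s^2T_m'$. For large $m$, it therefore equals $1$ for some $s$ with
$0<s\le(T_m')^{-1/2}<1/2$. By the Perron--Frobenius theorem, $Ku=u$ for a positive vector $u$.

Let $A=\diag(\mu_1,\dots,\mu_m)$, and let $y_j$ be the columns of the singular matrix
$\diag(\sqrt{u_k})\,(I-K)$. They are nonzero and linearly dependent, and
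\[
\|(A-\mu_j)y_j\|^2-s^2\|y_j\|^2=s^2\Big(\sum_kK_{kj}u_k-u_j\Big)=0 .
\]
So $x_j=y_j/\|y_j\|$ satisfies $|\rho(x_j)-\mu_j|\le s$ and $\|r(x_j)\|\le s$. The RQs are at
least $1-2s$ apart. Dividing $A$ by $1-2s$ gives $\eps_m\le s/(1-2s)$, and hence
$\limsup\eps_m^2\ln m\le1/a$.
\end{proof}

\section*{Conclusion}

For a self-adjoint operator, the RQs and the individual residual norms say more about a family
of vectors than the tangent bound gives pair by pair. A tridiagonal matrix decides whether they
guarantee linear independence. A tolerance equal to any fixed fraction below one half of the
smallest gap guarantees a condition number bounded independently of the number of vectors. For
general data, the quantities $\tau$ and $\eta$ decide whether such a guarantee exists. We have
not determined the exact value of $\gamma$ for general data, or the optimal dependence of the
constant in Theorem~\ref{thm:general}(iii) on $\tau_0$ and $\eta_0$.

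\end{document}
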